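\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}

\title{\LARGE\bf Mergers and Charging Prices in Blotto Ride-hailing Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When ride-hailing companies merge, they stop competing for the same passengers, but their rivals redeploy in response. We ask whether the same vehicles are then used better, in the Blotto game with customer abandonments and regional charging costs. If charging costs are uniform, we prove that no merger, and no transfer of vehicles from a smaller company to a larger one, can lower total profit or raise the abandonment loss. Conversely, every non-uniform cost vector on three or more regions admits a market in which a merger lowers total profit. For arbitrary costs and $n\geq3$ companies, we find the exact ratio between the largest and the smallest fleet up to which such transfers never lower total profit. It equals $3$ for three companies and $5/2$ for four, and grows like $0.472n$. The method also determines the classes of smooth delay functions, closed under scaling and shifts, for which collusion is harmless in splittable routing on parallel links. Two numerical examples illustrate the results.
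\end{abstract}

\section{Introduction}

The service that a ride-hailing fleet provides depends on who owns it. A small company sends its vehicles to busy regions, where most of the passengers it gains are taken from its rivals. A large company loses more from crowding these regions and has a stronger reason to cover the others. It is therefore tempting to conclude that, at fixed fares and with a fixed number of vehicles, concentrated ownership is more efficient. However, a merger also changes the decisions of the companies that take no part in it.

Maljkovic, Nilsson and Geroliminis~\cite{MNG} introduced a Blotto game in which this question can be posed precisely. Companies split their fleets among regions, a part of each region's revenue is lost to abandonments, and charging costs differ between regions. They proved that the two-company game has a unique Nash equilibrium (NE), and treated any number of companies in~\cite{MNG2}. The effects of market structure have been studied in other ride-hailing models, through rebalancing costs in~\cite{SSB} and numerically in~\cite{CG}, where a logit demand model favors two fleets of equal size.

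The closest theoretical results concern atomic splittable routing on parallel links~\cite{ORS}, of which the game in~\cite{MNG} is an instance with concave delays. For convex delays, coalitions do no worse than infinitesimal users~\cite{HTW}, and the growth of a single coalition among such users is beneficial~\cite{Wan}. For a class of load balancing costs, equal player sizes are the worst case~\cite{BP}. Arbitrary mergers were treated by Huang~\cite{Huang}. He proved that they never raise the social cost for affine delays on a class of networks that includes parallel links, and that they can raise it for non-affine delays. These results do not decide the effect of a merger in the game of~\cite{MNG}.

We show that the answer depends on the charging costs. With three or more regions, mergers never lower total profit, for any demand and abandonment parameters, if and only if these costs are uniform (Theorem~\ref{th:price}). The same argument extends Huang's theorem on parallel links from affine delays to delays $c_j+a_js^d$ with a common exponent, and shows that no other class of admissible delays closed under scaling and shifts has this property (Theorem~\ref{th:class}). For uniform costs, we also give a tight bound on what mergers can save (Theorem~\ref{th:size}). For arbitrary costs, we determine for every $n\geq3$ how unequal the fleets must be before a transfer to a larger company can do harm (Theorem~\ref{th:ratio}). All results include equilibria on the boundary of the feasible set, which is where the difficulty lies.

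Section~\ref{sec:model} states the problem and Section~\ref{sec:main} contains the results and their proofs. Section~\ref{sec:example} gives two examples and Section~\ref{sec:end} concludes.

\textit{Notation:} We write $a^+=\max\{a,0\}$ and let $e_k$ be the $k$-th unit vector. Empty sums equal zero and empty products equal one.

\section{Problem statement}\label{sec:model}

Consider $n$ companies with fleet sizes $X\in\R^n_{\geq0}\setminus\{0\}$ and a set $\mc J$ of $m$ regions. Company $i$ chooses $x^i_j\geq0$ with $\sum_jx^i_j=X_i$ and earns
\[
u_i=\sum_{j\in\mc J}x^i_j\,p_j(s_j),\qquad s_j=\sum_ix^i_j,
\]
where $p_j$ is the net return per vehicle in region $j$. A NE is a joint allocation from which no company can profitably deviate. Region $j$ is \emph{served} if $s_j>0$.

\textbf{Return model:} A \emph{ride-hailing market}~\cite{MNG} has
\begin{equation}\label{eq:tullock}
p_j(s)=\frac{\beta_j}{s+\varepsilon_j}-c_j,
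\end{equation}
with potential revenue $\beta_j>0$, abandonment parameter $\varepsilon_j>0$ and charging cost per vehicle $c_j\in\R$.

More generally, we call a curve $p$ \emph{admissible} if it is continuous on $[0,\infty)$ and twice continuously differentiable on $(0,\infty)$, with $p'<0$ and \emph{curvature}
\[
\chi(s)=-sp''(s)/p'(s)<2.
\]
All curves in this paper are admissible. The curve~\eqref{eq:tullock} has $\chi(s)=2s/(s+\varepsilon_j)\in(0,2)$. Routing games on parallel links are obtained by taking $-p_j$ as the delay.

\textbf{Market performance:} Let $\Pi(X)=\sum_js_jp_j(s_j)$ be the total profit in the NE, which is unique by Lemma~\ref{lm:unique} below. In a ride-hailing market, the abandonment loss in the NE is
\[
L(X)=\sum_j\frac{\beta_j\varepsilon_j}{s_j+\varepsilon_j}.
\]
If all $c_j$ equal $c$, then $\Pi=\sum_j\beta_j-L-c\sum_iX_i$. In that case, for a fixed total fleet, a higher profit is the same as a lower loss.

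\begin{definition}[Consolidation]
The vector $X'$ is a \emph{consolidation} of $X$ if both have the same total and, for every $h$, the $h$ largest fleets of $X'$ contain at least as many vehicles as those of $X$. We call $\Pi$ \emph{Schur-convex} on a set if $\Pi(X')\geq\Pi(X)$ for all such pairs in the set.
\end{definition}

This is the majorization order. It includes transfers from a smaller company to a larger one, as well as mergers, after which one fleet is empty. Our aim is to determine when $\Pi$ is Schur-convex.

\section{Comparing the Nash equilibria}\label{sec:main}

\subsection{General characterization}

For $0\leq x\leq s$, let $g_j(x,s)=p_j(s)+xp_j'(s)$, with $g_j(0,0)=p_j(0)$. The function $sp_j(s)$ is concave with right derivative $p_j(0)$ at zero, so $sp_j'(s)\to0$ as $s\to0$ and $g_j$ is continuous. It is strictly decreasing in $x$. Since $\chi<2$, it is decreasing in $s$ where $x\leq s/2$, and $g_j(s-y,s)$ is strictly decreasing in $s$ for fixed $y$.

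In particular, $u_i$ is concave in $x^i$. An allocation is therefore a NE exactly when every company $i$ uses only regions that attain
\[
\lambda_i=\max_jg_j(x^i_j,s_j).
\]
At a NE we write $p_j$ for $p_j(s_j)$. For a served region we also write $\chi_j$ for its curvature at $s_j$ and put $w_j=-1/p_j'(s_j)$. Then
\begin{equation}\label{eq:kkt}
x^i_j=w_j(p_j-\lambda_i)^+.
\end{equation}
Hence a larger company has a smaller $\lambda_i$ and at least as many vehicles in every region, as observed in~\cite{ORS}. Uniqueness is known for ride-hailing markets~\cite{MNG2} and for convex delays~\cite{ORS}. To be self-contained, we adapt the argument of~\cite{ORS} to cover both.

\begin{lemma}\label{lm:unique}
The NE exists, is unique, and depends continuously on $X$, as does $\lambda$.
\end{lemma}

\begin{proof}
The strategy sets are compact and convex, and each payoff is continuous and concave in the company's own strategy, so a NE exists~\cite[Th.~1]{Rosen}. Let company $1$ be a largest one, and let $x,\hat x$ be equilibria with $\hat\lambda_1\leq\lambda_1$. Put $P=\{j:\hat s_j>s_j\}$ and $y_j=s_j-x^1_j$.

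A company $i\geq2$ holds at most half of the vehicles in each region. By the monotonicity of $g_j$, if $\hat\lambda_i\geq\lambda_i$ then $\hat x^i_j\leq x^i_j$ on $P$, and otherwise $\hat x^i_j\geq x^i_j$ outside $P$. In both cases its total outside $P$ does not fall, so $\sum_{j\notin P}\hat y_j\geq\sum_{j\notin P}y_j$. On the other hand, for $j\notin P$ with $s_j>0$,
\begin{align*}
g_j(s_j-y_j,s_j)=\lambda_1&\geq g_j(\hat s_j-\hat y_j,\hat s_j)\\
&\geq g_j(s_j-\hat y_j,s_j).
\end{align*}
Thus $\hat y_j\leq y_j$, strictly if $\hat s_j<s_j$. It follows that $\hat s=s$, and~\eqref{eq:kkt} with the fleet constraints gives $\hat x=x$. Limits of equilibria are equilibria because each $g_j$ is continuous, so uniqueness implies continuity.
\end{proof}

We now fix $X_1>\dots>X_n>0$, so that $\lambda_1<\dots<\lambda_n$, and put $\lambda_{n+1}=\infty$. For $p>\lambda_1$ define
\begin{gather*}
\Phi(p)=\sum_{i\geq1}(p-\lambda_i)^+,\qquad
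\mu(p)=\sum_{i\geq2}(p-\lambda_i)^+,\\
\sigma_h(p)=\frac{1}{\Phi(p)}\sum_{i\leq h}(p-\lambda_i)^+.
\end{gather*}
Note that $\mu=(1-\sigma_1)\Phi$ and that $\sigma_h/h$ is nonincreasing in $h$. As $(h-1)(1-2\sigma_h/h)\geq0$, for $h\geq1$ we have
\begin{equation}\label{eq:share}
h+1-2\sigma_h\geq2(1-\sigma_h/h)\geq2(1-\sigma_1).
\end{equation}

For a served region, let $\Phi_j,\mu_j,\sigma_{h,j}$ be the values at $p_j$. By~\eqref{eq:kkt}, $\sigma_{h,j}$ is the share of its vehicles owned by the $h$ largest companies. The derivative of $sp_j(s)$ at $s_j$ is $p_j-\Phi_j=\lambda_1-\mu_j$.

A \emph{level assignment} gives each served region an integer $k_j$ with $\lambda_{k_j}\leq p_j\leq\lambda_{k_j+1}$. Apart from ties, $k_j$ is the number of companies present. Some region has level $n$. From here on, sums involving levels or $\mu_j$ run over served regions. Put
\[
W_h=\sum_{k_j\geq h}w_j,\qquad R_{h,j}=h+1-\chi_j\sigma_{h,j}.
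\]
These numbers are positive, and $R_{0,j}=1$. For $\theta\in\R^n$, with $\theta_0=0$, define the linear forms
\begin{align}
v_j(\theta)&=w_j\theta_{k_j}/R_{k_j,j},\notag\\
Y_h(\theta)&=W_{h+1}\theta_h-\sum_{k_j>h}R_{h,j}v_j(\theta),\quad 0\leq h<n.\label{eq:Y}
\end{align}

The system $Y_1=\dots=Y_{n-1}=0$ is triangular. Its solutions are the multiples of a single vector $\bar\theta$ with $\bar\theta_n=1$, whose entries are positive by backward recursion. Let $b_j=v_j(\bar\theta)>0$. Since $Y_0(\bar\theta)=-\sum_jb_j<0$, the forms $Y_0,\dots,Y_{n-1}$ are linearly independent. Hence there are unique $\delta_0,\dots,\delta_{n-1}$ with
\begin{equation}\label{eq:delta}
-\sum_j\mu_jv_j(\theta)=\sum_{h=0}^{n-1}\delta_hY_h(\theta)\quad\text{for all }\theta.
\end{equation}
The next lemma identifies $\delta_h$, for $h\geq1$, as the marginal effect of a transfer from company $h+1$ to company $h$.

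\begin{lemma}\label{lm:derivative}
Let $Z\in\R^n$ have zero sum. Every sequence $\tau\downarrow0$ has a subsequence along which
\[
\frac{\Pi(X+\tau Z)-\Pi(X)}{\tau}\to\delta_0\omega+\sum_{h=1}^{n-1}\delta_h\sum_{i\leq h}Z_i
\]
for some level assignment and some $\omega\geq0$. If all unserved regions have $p_j(0)<\lambda_1$, then $\omega=0$.
\end{lemma}

\begin{proof}
For small $\tau$, served regions remain served. An unserved region has $p_j(0)\leq\lambda_1<\lambda_2$, so only company $1$ can enter it. Pass to a subsequence on which the number $k_j$ of companies in each initially served region is constant. By continuity, this is a level assignment at $X$.

Divide the increment of $(x,\lambda,\tau)$ by its norm and pass to a limit $(\dot x,\dot\lambda,\dot\tau)\neq0$. Put $\theta_h=-\sum_{i\leq h}\dot\lambda_i$. For $h\leq k_j$, the identity
\[
hp_j(s_j)+p_j'(s_j)\sum_{i\leq h}x^i_j=\sum_{i\leq h}\lambda_i
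\]
holds along the subsequence and at $\tau=0$. Linearizing gives
\begin{equation}\label{eq:lin}
\sum_{i\leq h}\dot x^i_j=\dot s_j+w_j\theta_h-R_{h,j}\dot s_j.
\end{equation}
The sum on the left equals $\dot s_j$ if $h\geq k_j$, and also if $j$ is unserved and $h\geq1$. Taking $h=k_j$ gives $\dot s_j=v_j(\theta)$. Summing over all regions, with $\sum_{j\in\mc J}\dot s_j=0$, gives
\[
Y_h(\theta)=\dot\tau\sum_{i\leq h}Z_i,\qquad1\leq h<n.
\]
Moreover, $\omega=Y_0(\theta)\geq0$ is the total flow into unserved regions. If such a region has $\dot s_j>0$, then $\lambda_1(\tau)<p_j(0)\leq\lambda_1$ along the subsequence. This implies $p_j(0)=\lambda_1$ and $\theta_1\geq0$.

Suppose $\dot\tau=0$. Then $\theta=a\bar\theta$, and $\omega\geq0$ gives $a\leq0$. If $a<0$, then $\omega>0$ and $\theta_1<0$, which we have excluded. If $a=0$, then $\dot\lambda=0$ and $\dot s=0$, so $\dot x=0$ by~\eqref{eq:lin}, which is also impossible.

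We may therefore rescale to $\dot\tau=1$. The marginal total profit is $\lambda_1-\mu_j$ in served regions and $\lambda_1$ in newly entered ones. The difference quotient thus tends to $-\sum_j\mu_jv_j(\theta)$, and~\eqref{eq:delta} completes the proof.
\end{proof}

The following two lemmas determine the signs of the $\delta_h$ in the cases that we need.

\begin{lemma}\label{lm:safe}
Let $\mc D$ be the set of all fleet vectors, or the set $\{X:\max_iX_i\leq K\min_iX_i\}$ with $K\geq2$. Suppose that at every strictly decreasing positive $X\in\mc D$, for every level assignment, all $1\leq h<k<n$, and every region $r$ of level $k$ with $\mu_r>0$,
\begin{equation}\label{eq:safe}
\frac{\mu_r}{R_{h,r}}\sum_{k_j>k}b_jR_{h,j}\leq\sum_{k_j>k}b_j\mu_j.
\end{equation}
Then $\Pi$ is Schur-convex on $\mc D$.
\end{lemma}

\begin{proof}
We first show that all $\delta_h\geq0$. Inequality~\eqref{eq:safe} also holds for $h=0$, because $\mu_j\geq\mu_r$ when $k_j>k$. Evaluating~\eqref{eq:delta} at $(0,\dots,0,\bar\theta_{k+1},\dots,\bar\theta_n)$ gives
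\begin{equation}\label{eq:tail}
M_k:=\sum_{k_j>k}b_j\mu_j=\sum_{h=0}^k\delta_h\sum_{k_j>k}b_jR_{h,j}.
\end{equation}
For $k=0$ this shows $\delta_0\geq0$. Suppose that $k\geq1$ is the first index with $\delta_k<0$. Evaluating~\eqref{eq:delta} at $e_k$ gives
\[
\delta_kW_{k+1}=\sum_{k_r=k}\frac{w_r}{R_{k,r}}\Bigl(\sum_{h<k}\delta_hR_{h,r}-\mu_r\Bigr).
\]
So some region $r$ of level $k$ has $\mu_r>\sum_{h<k}\delta_hR_{h,r}\geq0$. Then $M_k>0$, and~\eqref{eq:safe} and~\eqref{eq:tail} give the contradiction
\[
M_k\leq\sum_{h<k}\delta_h\frac{R_{h,r}}{\mu_r}M_k<M_k.
\]

Now let $X'$ be a consolidation of $X$, both in $\mc D$ and sorted in nonincreasing order. Add $\eta U$ to both, where $\eta>0$ and $U$ is strictly decreasing and positive with $U_1\leq2U_n$. The segment between the new vectors consists of strictly decreasing positive vectors in $\mc D$, and its direction $X'-X$ has nonnegative partial sums. By Lemma~\ref{lm:derivative}, the lower right Dini derivative of $\Pi$ along the segment is nonnegative. As $\Pi$ is continuous, it is nondecreasing along the segment. Let $\eta\to0$.
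\end{proof}

\begin{lemma}\label{lm:harm}
Let $X$ be strictly decreasing and positive, with $p_j\neq\lambda_i$ for all $i$ and all $j\in\mc J$. Suppose that, for some $2\leq k<n$, the only regions of level at most $k$ are a region $A$ of level $k-1$ and a region $B$ of level $k$. Put $\kappa=R_{k-1,A}W_k/w_A$. If
\begin{equation}\label{eq:harm}
\frac{\mu_B-\mu_A}{R_{k-1,B}+\kappa}>
\frac{\sum_{k_j>k}b_j(\mu_j-\mu_A)}{\sum_{k_j>k}b_j(R_{k-1,j}+\kappa)},
\end{equation}
then $\tau\mapsto\Pi(X+\tau(e_k-e_{k+1}))$ has a negative derivative at zero.
\end{lemma}

\begin{proof}
The level assignment is unique and $\omega=0$. By Lemma~\ref{lm:derivative}, the two-sided derivative exists and equals $\delta_k$. Set $\theta_l=-\bar\theta_l$ for $l>k$, and choose $\theta_k,\theta_{k-1}$ so that
\[
v_B=\frac{\sum_{k_j>k}b_j(R_{k-1,j}+\kappa)}{R_{k-1,B}+\kappa},\qquad
v_A=\sum_{k_j>k}b_j-v_B.
\]
Then $Y_0=0$, and $Y_{k-1}=0$ because $W_k\theta_{k-1}=\kappa v_A$. Also $Y_k>0$, and $Y_h=0$ for $h>k$. The entries $\theta_h$ with $1\leq h<k-1$ affect no $v_j$, and we choose them so that $Y_h=0$. By~\eqref{eq:delta} and~\eqref{eq:harm},
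\[
\delta_kY_k=\sum_{k_j>k}b_j(\mu_j-\mu_A)-(\mu_B-\mu_A)v_B<0.
\]
\end{proof}

To apply Lemma~\ref{lm:harm}, we build a market around a prescribed NE. Choose $\lambda_1<\dots<\lambda_n$ and, for each region, numbers $p_j>\lambda_1$, $w_j>0$ and $c_j>\Phi(p_j)-p_j$. Set
\begin{equation}\label{eq:build}
\beta_j=w_j(p_j+c_j)^2,\quad\varepsilon_j=w_j\bigl(p_j+c_j-\Phi(p_j)\bigr).
\end{equation}
The allocation~\eqref{eq:kkt} then has $s_j+\varepsilon_j=w_j(p_j+c_j)$, so it reproduces $p_j$ and $w_j$. It is therefore the NE for the fleets that it uses, and
\begin{equation}\label{eq:chi}
\chi_j=2\Phi(p_j)/(p_j+c_j).
\end{equation}
Any value $\chi_j\in(0,2)$ can be obtained by the choice of $c_j$.

\subsection{Uniform charging costs}

We first show that consolidation is safe whenever regions with a higher return also have a higher curvature.

\begin{lemma}\label{lm:order}
Suppose that at every NE, served regions with $p_r\leq p_j$ satisfy $\chi_r\leq\chi_j$. Then $\Pi$ is Schur-convex.
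\end{lemma}

\begin{proof}
Fix $h,k,r$ as in Lemma~\ref{lm:safe} and let
\[
\varphi(p)=\frac{h+1-\chi_r\sigma_h(p)}{\mu(p)},\qquad p\geq p_r.
\]
On an interval $(\lambda_l,\lambda_{l+1})$ with $l\geq k$, we have $\mu'=l-1$ and $\sigma_h'=-(l\sigma_h-h)/\Phi$, where $0\leq l\sigma_h-h\leq l-1$. Hence
\[
\mu^2\varphi'=\chi_r(l\sigma_h-h)(1-\sigma_1)-(l-1)(h+1-\chi_r\sigma_h).
\]
The right side increases with $\chi_r$, and at $\chi_r=2$ it is nonpositive by~\eqref{eq:share}. So $\varphi$ is nonincreasing. If $k_j>k$, then $p_j\geq p_r$ and $\chi_j\geq\chi_r$, which gives
\[
R_{h,j}/\mu_j\leq\varphi(p_j)\leq\varphi(p_r)=R_{h,r}/\mu_r.
\]
Thus~\eqref{eq:safe} holds term by term.
\end{proof}

\begin{theorem}\label{th:price}
For ride-hailing markets with $m\geq3$ regions and charging costs $c\in\R^m$, the following are equivalent:
\begin{enumerate}
\item[(a)] All $c_j$ are equal.
\item[(b)] For all $\beta$, $\varepsilon$ and $n$, the total profit is Schur-convex.
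\item[(c)] For all $\beta$ and $\varepsilon$, no merger of two out of three companies lowers the total profit.
\end{enumerate}
For every $m$, (a) implies (b), and under (a) no consolidation raises the abandonment loss.
\end{theorem}

\begin{proof}
Assume (a). A common cost does not affect the NE, so let $c=0$. Then every $\lambda_i$ is positive, and
\[
\chi_j=2\Phi_j/p_j=2\sum_i(1-\lambda_i/p_j)^+
\]
is a nondecreasing function of $p_j$. Lemma~\ref{lm:order} gives (b) and hence the claim about $L$. Clearly (b) implies (c).

If (a) fails, we use three regions and a very small third company, following the pattern of Huang's counterexample~\cite{Huang}. Choose distinct regions $A,B,T$ with $c_B<c_T$. For large $\Lambda$ and small $\eta>0$, apply~\eqref{eq:build} with $w_A=w_B=w_T=1$ and
\begin{align*}
(\lambda_1,\lambda_2,\lambda_3)&=(\Lambda,\ \Lambda+2,\ \Lambda+3+\eta),\\
(p_A,p_B,p_T)&=(\Lambda+1,\ \Lambda+3,\ \Lambda+3+\eta).
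\end{align*}
Give all other regions $\beta_j=\varepsilon_j=1$, so that $p_j(0)<\Lambda$. The fleets are $(7+\eta,2+\eta,0)$. For $k=2$, condition~\eqref{eq:harm} reads
\begin{equation}\label{eq:three}
\mu_B(R_{1,T}+\kappa)>\mu_T(R_{1,B}+\kappa),
\end{equation}
with $\kappa=R_{1,A}(w_B+w_T)/w_A$. At $\eta=0$ we have $\mu_B=\mu_T=1$, $\sigma_{1,B}=\sigma_{1,T}=3/4$, and $\chi_B>\chi_T$ by~\eqref{eq:chi}. So~\eqref{eq:three} holds for some $\eta>0$, which we fix.

Now consider the fleets $(7+\eta,2+\eta-\tau,\tau)$. By Lemma~\ref{lm:unique}, for small $\tau>0$ we still have~\eqref{eq:three} and $\lambda_1<p_A<\lambda_2<p_B<\lambda_3$, and the other regions still have $p_j(0)<\lambda_1$. Company $3$ must then use $T$, so $p_T>\lambda_3$. By Lemma~\ref{lm:harm} and continuity, $\Pi$ is strictly increasing in $\tau$ on some interval $[0,\tau_0]$. Merging companies $2$ and $3$ takes $\tau_0$ to $0$, so (c) fails.
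\end{proof}

The proof uses only the curvatures, and so it also classifies the return curves for which charging costs do not matter.

\begin{theorem}\label{th:class}
Let $\mc F$ be a family of admissible curves that is closed under $p(s)\mapsto ap(bs)-c$ for $a,b>0$ and $c\in\R$. If there is $d>0$ such that every member has the form $-c-as^d$, then $\Pi$ is Schur-convex in every market with curves from $\mc F$. Otherwise, some three-region market with curves from $\mc F$ has a merger of two out of three companies that lowers $\Pi$.
\end{theorem}

\begin{proof}
In the first case all curvatures equal $1-d$, and Lemma~\ref{lm:order} applies. Conversely, if all curvatures equal a constant $1-d$, then each $p'$ is a negative multiple of $s^{d-1}$. Continuity at zero forces $d>0$, which is the first case.

In the second case, the curvatures in $\mc F$ therefore take two values $\chi_B>\chi_T$. The closure operations can move a point of a curve to any positive load, any return and any $w>0$ without changing the curvature there. We can thus realize the values of $\lambda$, $p$ and $w$ from the proof of Theorem~\ref{th:price} with these two curvatures, and the rest of that proof is unchanged.
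\end{proof}

\begin{remark}
In routing terms, collusion on parallel links never raises the social cost for delays $c_j+a_js^d$ with $a_j>0$. The case $d=1$ is due to Huang~\cite{Huang}, and $d=4$ gives the usual Bureau of Public Roads functions.
\end{remark}

We next quantify the gain under uniform costs. Let $\psi=L(X)/\sum_j\beta_j$ be the fraction of potential revenue that is lost, and let $\psi^*$ be its value when one company owns all the vehicles.

\begin{theorem}\label{th:size}
In a ride-hailing market with uniform charging costs and $n\geq2$ companies,
\[
0\leq\psi-\psi^*\leq(n-1)\bigl(\sqrt n-\sqrt{n-1}\bigr)^2,
\]
and the upper bound is the best possible for each $n$.
\end{theorem}

\begin{proof}
Normalize $c=0$ and $\sum_j\beta_j=1$. A single owner minimizes the loss, so $\psi^*\leq\psi$. Let $z_j=s_j+\varepsilon_j$, and let $z_j^*$ be its value under a single owner. For a largest company, say company $1$, put $g_j=\beta_j(z_j-x^1_j)/z_j^2$.

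Served regions have $g_j=\lambda_1$, while the others have $g_j\leq\lambda_1$ and $z_j^*\geq z_j$. Hence $\sum_jg_j(z_j^*-z_j)\leq0$. Since $s_j/n\leq x^1_j\leq s_j$,
\[
\sum_j\frac{\beta_j\varepsilon_jz_j^*}{z_j^2}\leq\sum_jg_jz_j^*\leq\sum_jg_jz_j\leq1-\frac{1-\psi}{n}.
\]
By the Cauchy--Schwarz inequality, $\psi^2$ is at most $\psi^*$ times the left side. With $y=n-1+\psi$, we get $\psi^*\geq n\psi^2/y$ and
\[
\psi-\psi^*\leq(n-1)\Bigl(2n-1-y-\frac{n(n-1)}{y}\Bigr).
\]
The maximum is attained at $y=\sqrt{n(n-1)}$ and equals the stated bound.

For tightness, let $\psi_0=\sqrt{n(n-1)}-(n-1)$. Take $X_i=1/n$, $\beta=(1-\psi_0,\psi_0)$ and $\varepsilon_2>\bar\varepsilon:=n\psi_0/((n-1)(1-\psi_0))$. For small $\varepsilon_1$, placing all vehicles in region $1$ satisfies the equilibrium conditions. As $\varepsilon_1\to0$, we have $\psi\to\psi_0$ and $\psi^*\to\psi_0\varepsilon_2/(1+\varepsilon_2)$. As $\varepsilon_2\downarrow\bar\varepsilon$, the latter tends to $n\psi_0^2/(n-1+\psi_0)$.
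\end{proof}

The bound is $3-2\sqrt2\approx17.2\%$ for two companies and increases to $25\%$ as $n\to\infty$.

\subsection{Arbitrary charging costs}

For two companies, condition~\eqref{eq:safe} is vacuous, so $\Pi$ is Schur-convex whatever the costs. For more companies, this remains true as long as the fleets are not too unequal. Define $K_3=3$ and
\[
K_n=1+\frac{5n(n-1)}{8(n+1)}\prod_{l=4}^{n-1}\frac{l^2}{l^2+1},\qquad n\geq4.
\]

\begin{theorem}\label{th:ratio}
Let $n\geq3$ and $\mc D_K=\{X:\max_iX_i\leq K\min_iX_i\}$. In every market with convex admissible curves, and in particular in every ride-hailing market, $\Pi$ is Schur-convex on $\mc D_{K_n}$. For every $K>K_n$, there is a ride-hailing market with positive charging costs in which $\Pi$ is not Schur-convex on $\mc D_K$.
\end{theorem}

\begin{proof}
Convexity means that $\chi_j\geq0$. Fix $X\in\mc D_{K_n}$ and $h,k,r$ as in Lemma~\ref{lm:safe}. Let $\sum'$ denote a sum over $k_j>k$, and put
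\[
\rho=\mu_r/R_{h,r},\qquad D=p_r-\lambda_1=\sigma_{1,r}\Phi_r.
\]
By~\eqref{eq:share}, $2\rho\leq\Phi_r=\mu_r+D$. We must prove~\eqref{eq:safe}, that is,
\begin{equation}\label{eq:goal}
{\sum}'b_j(\rho R_{h,j}-\mu_r)\leq{\sum}'b_j(\mu_j-\mu_r).
\end{equation}
For $k_j>k$ we have $x^1_j-x^{k+1}_j\geq w_jD$ and
\[
\mu_j-\mu_r=(k-1)(p_j-p_r)+\sum_{i>k}(p_j-\lambda_i)^+,
\]
which is at least $(n-1)(p_j-\lambda_n)^+$. Consequently,
\begin{gather}
DW_{k+1}\leq X_1-X_{k+1}\leq(K_n-1)X_n,\label{eq:gap}\\
{\sum}'w_j(\mu_j-\mu_r)\geq(n-1)X_n.\label{eq:mass}
\end{gather}

\emph{Three companies.} Here $h=1$, $k=2$ and $b_j=w_j/(4-\chi_j)$ at level $3$. Since $\Phi_j\geq\Phi_r\geq2\rho$, we have $\mu_j\geq2\rho(1-\sigma_{1,j})$. Therefore
\begin{multline*}
4(\mu_j-\rho R_{1,j})-(4-\chi_j)(\mu_j-2\rho)\\
=\chi_j(\mu_j-2\rho+4\rho\sigma_{1,j})\geq0.
\end{multline*}
Together with~\eqref{eq:gap} and~\eqref{eq:mass}, this gives
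\[
4{\sum}'b_j(\mu_j-\rho R_{1,j})\geq{\sum}'w_j(\mu_j-\mu_r-D)\geq0,
\]
which is~\eqref{eq:goal}.

\emph{The right side of~\eqref{eq:goal} for $n\geq4$.} The definitions of $\bar\theta$ and $b_j$ give $W_l\bar\theta_l=\sum_{k_j\geq l}b_jR_{l,j}$ for $1\leq l\leq n$. Combining this identity at $l+1$ with $Y_l(\bar\theta)=0$, we obtain
\begin{equation}\label{eq:ratio}
\frac{\bar\theta_l}{\bar\theta_{l+1}}=\frac{\sum_{k_j>l}b_jR_{l,j}}{\sum_{k_j>l}b_jR_{l+1,j}}.
\end{equation}
With $\xi=\chi_j\sigma_{l+1,j}\in[0,2]$, we have
\[
\frac{R_{l,j}}{R_{l+1,j}}\leq\frac{l+1-\xi l/(l+1)}{l+2-\xi}\leq q_l:=\frac{l^2+1}{l(l+1)},
\]
because the middle term increases from $(l+1)/(l+2)$ at $\xi=0$ to $q_l$ at $\xi=2$. Define $t_n=1$ and $t_l=q_lt_{l+1}$. Then $\bar\theta_l/t_l$ is nondecreasing in $l$ and $t_l/(l+1)$ is nonincreasing. Also $t_4=\frac4n\prod_{l=4}^{n-1}(1+l^{-2})$, so that
\begin{equation}\label{eq:K}
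\tfrac25\,t_4(K_n-1)=\frac{n-1}{n+1}.
\end{equation}

Put $\gamma=\bar\theta_{k+1}/t_{k+1}$. A region of level $l>k$ has
\[
\frac{b_j}{w_j}\geq\frac{\bar\theta_l}{l+1}\geq\frac{\gamma t_l}{l+1}\geq\frac{\gamma}{n+1}.
\]
By~\eqref{eq:mass}, the right side of~\eqref{eq:goal} is at least $\gamma X_n(n-1)/(n+1)$.

\emph{The left side of~\eqref{eq:goal} for $n\geq4$.} Let $k_j>k$. If $h=1$, then $2\rho\leq\mu_r+D$ and $R_{1,j}\leq2$ give
\begin{equation}\label{eq:h1}
\rho R_{1,j}-\mu_r\leq\frac D2R_{1,j}\leq\frac{D}{k+1}R_{k+1,j}.
\end{equation}
The last step uses $\sigma_{1,j}\geq\sigma_{k+1,j}/(k+1)$ and $\chi_j\sigma_{k+1,j}\leq2$.

If $h\geq2$, let $G=\rho(h+1)-\mu_r=\rho\chi_r\sigma_{h,r}$. Then $G\leq2\rho$. Moreover, $\sigma_{h,r}\Phi_r\leq hD$ and $h(1-\sigma_{1,r})\leq h-\sigma_{h,r}\leq R_{h,r}$, so
\[
G\leq2\sigma_{h,r}\Phi_r(1-\sigma_{1,r})/R_{h,r}\leq2D.
\]
Using $\sigma_{h,j}/2\geq\sigma_{k+1,j}/(k+2)$, we get
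\begin{align}
\rho R_{h,j}-\mu_r&=G-\rho\chi_j\sigma_{h,j}\leq G(1-\chi_j\sigma_{h,j}/2)\notag\\
&\leq\frac{2D}{k+2}R_{k+1,j}.\label{eq:h2}
\end{align}

Recall that $\sum'b_jR_{k+1,j}=\gamma t_{k+1}W_{k+1}$. If $k\geq3$, then $t_{k+1}/(k+1)\leq2t_{k+1}/(k+2)\leq\frac25t_4$. If $k=2$, then $h=1$ and $t_3/3=\frac5{18}t_4\leq\frac25t_4$. In all cases,~\eqref{eq:h1} and~\eqref{eq:h2} bound the left side of~\eqref{eq:goal} by $\frac25t_4\gamma DW_{k+1}$. By~\eqref{eq:gap} and~\eqref{eq:K}, this is at most $\gamma X_n(n-1)/(n+1)$. This proves~\eqref{eq:goal} and the first claim.

\emph{Sharpness.} Now fix a number $D$ with $K_n<D+1<K$. We use~\eqref{eq:build}, specify each region by $(p_j,w_j,\chi_j)$, and let $\eta\downarrow0$. We take $\lambda_1=0$, so that $\Phi(p_j)\geq p_j$ and all costs are positive.

For $n=3$, take $\lambda=(0,D/2,D+\eta)$ and
\begin{gather*}
A=(\eta^2,\eta^{-1},1),\qquad B=(D,\eta,2-\eta),\\
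T=(D+1,1,\eta).
\end{gather*}
The levels are $1,2,3$, the fleets tend to $(D+1,D/2+1,1)$, and $\kappa\to0$. For $k=2$, the two sides of~\eqref{eq:harm} tend to $3D/4$ and $D/4+1$. The first is larger because $D>2$.

For $n\geq4$, take
\begin{align*}
A&=(2\eta^2,\eta^{-1},1),&B&=(D+\eta,\eta,2-\eta),\\
T_4&=(D+3\eta,1,\eta),&H&=(\eta^{-2n},\eta^{2n},\eta),
\end{align*}
and $T_l=(\eta^{4-l},\eta^{2(l-4)},2-\eta)$ for $5\leq l\leq n$. Let
\[
(\lambda_1,\dots,\lambda_4)=(0,\eta^2,D,D+2\eta),
\]
and $\lambda_{l+1}=2p_{T_l}$ for $4\leq l<n$. The regions $A,B,T_l,H$ have levels $2,3,l,n$, and the fleets tend to $(D+1,D+1,1,\dots,1)$.

For $l\geq4$, the shares of the $l+1$ companies in $T_{l+1}$ become equal, so $R_{l,j}/R_{l+1,j}\to q_l$ in that region. Its weight $w_j$ dominates those of all other regions of level above $l$. Backward induction in~\eqref{eq:ratio} therefore gives $\bar\theta_l\to t_l$ for $l\geq4$. It follows that
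\[
\sum_{k_j>3}b_jR_{2,j}\to\frac{3t_4}{5},\qquad
\sum_{k_j>3}b_j\mu_j\to\frac{Dt_4}{5}+\frac{n-1}{n+1},
\]
where only $T_4$ and $H$ contribute. Also $\mu_A\to0$, $\kappa\to0$, $\mu_B\to D$ and $R_{2,B}\to1$. For $k=3$, the limit of~\eqref{eq:harm} is thus equivalent to $\frac25t_4D>(n-1)/(n+1)$, which holds by~\eqref{eq:K}.

In both constructions, for small $\eta$ the fleets are strictly decreasing and lie in the interior of $\mc D_K$. By Lemma~\ref{lm:harm}, a small transfer from company $k+1$ to company $k$ lowers $\Pi$.
\end{proof}

\begin{remark}
The thresholds begin with $K_3=3$, $K_4=5/2$ and $K_5=151/51$, and increase for $n\geq4$. Hence $5/2$ is the largest ratio that is safe for every number of companies. Euler's formula $\prod_{l\geq1}(1+l^{-2})=\sinh(\pi)/\pi$ gives
\[
\lim_{n\to\infty}\frac{K_n}{n}=\frac{125\pi}{72\sinh\pi}\approx0.472.
\]
\end{remark}

\section{Numerical Example}\label{sec:example}

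We illustrate the two possible effects on markets whose equilibria can be checked by hand.

\subsection{Two-region case}

Let $\beta=(40000,19600)$ and $\varepsilon=(10,1000)$, with uniform charging costs. Two companies with $495$ vehicles each place all of them in the first region, where their marginal revenue of $20.2$ exceeds the $19.6$ available in the second. The loss is $20000$, or $33.6\%$ of the potential revenue. After a merger, the allocation is $(240,750)$ and the loss is $12800$, or $21.5\%$. The gain of $12.1$ percentage points is about $70\%$ of the maximum allowed by Theorem~\ref{th:size}.

\subsection{Three-region case}

Table~\ref{tab:ex} gives a market in which charging is more expensive where demand is higher, as anticipated in~\cite{MNG}. For the fleets $(820,220,10)$, the listed allocation is the NE, with $\lambda=(0,10,21)$ and $w=(80,10,10)$.

\begin{table}[h]
\centering
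\caption{A market with a harmful transfer}\label{tab:ex}
\begin{tabular}{c|ccc|ccc}
Region&$\beta_j$&$\varepsilon_j$&$c_j$&$x^1_j$&$x^2_j$&$x^3_j$\\\hline
$A$&8000&400&5&400&0&0\\
$B$&10240&20&12&200&100&0\\
$T$&30250&200&33&220&120&10\\\hline
\end{tabular}
\end{table}

Here $\mu_B=10$, $\mu_T=13$, $R_{1,B}=3/4$, $R_{1,T}=6/5$ and $\kappa=1/4$, so~\eqref{eq:three} reads $14.5>13$. As vehicles pass from company $3$ to company $2$, the loads of $A$, $B$ and $T$ initially change in the proportions $-9:29:-20$. Moving $20$ vehicles from $T$ to $B$ gains $3$ per vehicle. However, the largest company responds by withdrawing $9$ vehicles from $A$, which it serves alone, and this loses $10$ per vehicle. The outsider's response outweighs the gain from coordination.

\section{Conclusions}\label{sec:end}

At fixed fares and total fleet size, consolidation in the Blotto ride-hailing game never lowers total profit when charging costs are uniform. On three or more regions, no other cost vector has this property for all demand and abandonment parameters. For arbitrary costs, the property survives exactly up to the fleet ratio $K_n$. Among admissible classes closed under scaling and shifts, it holds without restriction only for shifted powers with a common exponent.

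Theorem~\ref{th:ratio} compares fleet vectors in which all $n$ companies remain active. It is open to characterize, from fleet sizes alone, the complete mergers that are safe under arbitrary costs, and to find the largest loss that a merger can cause. Allowing the companies to set fares would add an effect of market power that is absent from this model.

\end{document}
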